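# Tight knapsack relaxations from a single rounding step

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bienstock and McClosky that the minimum knapsack problem with positive costs has, for each fixed $\epsilon$, a cost-dependent linear programming relaxation of quadratic size and ratio below $1+\epsilon$. The proof lowers their size bound for $N$ items from $(1/\epsilon)^{O(1/\epsilon^2)}N^2$ to $2^{O(1/\sqrt{\epsilon})}N^2$.

## 1 Introduction

This paper concerns linear programming relaxations of knapsack sets that are both small and provably close to the integer optimum. Bienstock and McClosky [5], continuing [4], obtained such relaxations from disjunctions that prescribe how many items are taken from each of several cost classes. They round each class separately and add up the errors.

We round only once. When all the class counts are imposed together, an extreme point is fractional in at most one class. This gives a shorter proof of their main result, Theorem 1.1 below, with a smaller formulation. Their other two theorems follow from the same observation. We keep their numbering of the theorems and use none of their lemmas.

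### 1.0.1 Minimum knapsack

Section 2 deals with the problem

$$\mathcal{KMIN}:\qquad v^Z=\min\{c^Tx \,:\, w^Tx\ge b,\ x\in\{0,1\}^N\},$$

which we assume feasible, with $c_j>0$ and $0<w_j\le b$ for all $j$. By a *relaxation* we mean a linear program with the same objective, possibly using extra variables, whose projection contains every feasible solution.

**Theorem 1.1** *Let $0<\epsilon<1$. Then $\mathcal{KMIN}$ has a relaxation with $2^{O(1/\sqrt\epsilon)}N^2$ variables and constraints and with value $v(\epsilon)$ such that $v^Z<(1+\epsilon)v(\epsilon)$. It is obtained from the continuous relaxation by a disjunction that depends only on $c$ and $\epsilon$.*

The size stated in [5] is $O\big((1/\epsilon)^{O(1/\epsilon^2)}N^2\big)$. The last sentence of the theorem also holds for the construction in [5]. We make it explicit because it excludes the trivial device of computing a lower bound on $v^Z$ by other means and appending it as a constraint.

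Pritchard [10] gives a short argument that guesses the most expensive items and extends to several constraints. Its size is $N^{O(1/\epsilon)}$, so it does not recover the theorem of [5]. Relaxations that do not depend on $c$ pose a different problem, which we do not address; Bazzi, Fiorini, Huang and Svensson [3] obtain ratio $2+\epsilon$ with quasi-polynomial size in that setting.

The idea of a disjunction over class counts, and the name *signature*, come from [5]. Rounding costs on a uniform grid tied to the total cost goes back to Ibarra and Kim [9]. Guessed class counts are also combined with exchange arguments in the approximation schemes of Hassin and Levin [8] and of Doron-Arad, Shachnai and Shmerler [6]. Our contribution is a disjunction for which one exchange is the whole rounding analysis.

### 1.0.2 Single-node, fixed-charge sets

Section 3 deals with the problem

$$\mathcal{FXN}:\qquad \min\Big\{f^Tx+c^Ty \,:\, \sum_{j=1}^n\rho_jy_j=b,\ \ 0\le y_j\le u_jx_j\ \ \forall j,\ \ x\in\{0,1\}^n\Big\},$$

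where $f,c,u\ge0$ and $\rho_j\in\{1,-1\}$ is the direction of arc $j$.

**Theorem 1.2** *Let $0<\epsilon<1$. Then $\mathcal{FXN}$ has a cost-dependent relaxation with $2^{O(1/\sqrt\epsilon)}n^3$ variables and constraints, every feasible solution of which can be converted to a solution of $\mathcal{FXN}$ costing at most $1+\epsilon$ times as much.*

In [5] this is stated for extreme point solutions, with size $O\big((1/\epsilon)^{O(1/\epsilon^2)}n^3\big)$, and is given its own rounding analysis. Here it reduces to the knapsack case.

### 1.0.3 Maximum knapsack

Section 4 deals with the problem

$$\mathcal{KMAX}:\qquad v^Z=\max\{p^Tx \,:\, w^Tx\le b,\ x\in\{0,1\}^N\},$$

where $p_j>0$ and $0<w_j\le b$. A *clique* is a set $H$ of items no two of which fit together, and it yields the valid inequality $\sum_{j\in H}x_j\le1$. Let $v^\omega$ be the value of the continuous relaxation with all such inequalities added.

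**Theorem 1.3** *If $0<\psi<1$ and $w_j\le\psi b$ for all $j$, then $v^\omega\le\max\{5/3,\ 3-1/\psi\}\,v^Z$.*

The ratio in [5] is $2-\epsilon(\psi)$, with $0<\epsilon(\psi)\le1/137$, and is stated for large $N$.

### 1.1 Remarks on disjunctions

We recall the formulation of Balas [2]. Let $P^i=\{x: A^ix\le b^i\}$ be finitely many polytopes, possibly empty, whose descriptions we take to include bounds on every variable. Consider the system

$$x=\sum_i x^i,\qquad \sum_i\lambda_i=1,\qquad A^ix^i\le\lambda_ib^i\ \text{ and }\ \lambda_i\ge0\quad\forall i. \tag{1}$$

If $\lambda_i=0$ then $x^i=0$, and otherwise $x^i/\lambda_i\in P^i$. So (1) describes $conv(\bigcup_iP^i)$, and its size is of the order of the total size of the $P^i$. For a linear cost, the cheapest of the points $x^i/\lambda_i$ costs no more than $x$. It is therefore enough to round points that lie in a single $P^i$.

### 1.2 Remarks on extreme points

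Write $x(S)=\sum_{j\in S}x_j$. The next fact is standard; see [11] for multiple-choice knapsacks and [7] for a matroid version.

**Lemma 1.4** *Let $S^0,S^1,\ldots$ be disjoint, possibly empty sets with union $\{1,\ldots,N\}$, and let $\sigma_1,\sigma_2,\ldots$ be integers. Let $x$ be an extreme point of*

$$\{x\in[0,1]^N \,:\, w^Tx=\beta,\ \ x(S^k)=\sigma_k\ \ \forall k\ge1\}. \tag{2}$$

*Then $F=\{j:0<x_j<1\}$ is empty, or consists of one index in $S^0$, or consists of two indices in the same $S^k$, $k\ge1$, with $x(F)=1$.*

*Proof.* Suppose $F$ meets $r$ of the sets $S^1,S^2,\ldots$. At most $r+1$ equations involve the variables in $F$, so $|F|\le r+1$ because $x$ is extreme. Each of those $r$ sets has an integral sum and hence contains at least two members of $F$. Thus

$$2r+|F\cap S^0|\le|F|\le r+1.$$

Either $r=0$ and $|F|\le1$, or $r=1$, $|F|=2$ and $F\cap S^0=\emptyset$. In the latter case $x(F)$ is an integer strictly between $0$ and $2$. ■

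## 2 Minimum knapsack problem

Number the items so that $0<c_1\le\cdots\le c_N$, and put $C_h=c_1+\cdots+c_h$, with $C_0=0$. These sums locate the cost of every nonempty set of items within a factor of two, an observation that is presumably folklore.

**Lemma 2.1** *Every nonzero $z\in\{0,1\}^N$ satisfies $C_h/2<c^Tz\le C_h$ for some $1\le h\le N$.*

*Proof.* Choose $h$ with $C_{h-1}<c^Tz\le C_h$. The first inequality forces $z_j=1$ for some $j\ge h$, so $c^Tz\ge c_h$. Hence $2c^Tz>C_{h-1}+c_h=C_h$. ■

### 2.1 Proof of Theorem 1.1

Let $m=\lceil2/\epsilon\rceil$. For $1\le h\le N$, divide the items into classes of equal width $\Delta_h=C_h/m$:

$$S^{h,k}=\{j \,:\, k\Delta_h\le c_j<(k+1)\Delta_h\},\qquad k=0,1,2,\ldots$$

**Definition 2.2** *A **signature** is a sequence $\sigma=(\sigma_1,\sigma_2,\ldots)$ of nonnegative integers with $\sum_k k\sigma_k\le m$. The **cell** of an index $h$ and a signature $\sigma$ is*

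$$B^{h,\sigma}=\{x\in[0,1]^N \,:\, c^Tx\ge C_h/2,\ \ x(S^{h,k})=\sigma_k\ \ \forall k\ge1\}.$$

The cells depend only on $c$ and $\epsilon$. No count is prescribed for the cheapest class $S^{h,0}$.

**Lemma 2.3** *(a) Every nonzero $z\in\{0,1\}^N$ lies in a cell.*

*(b) If $\bar x$ lies in a cell and $w\in\mathbb{R}^N_+$, then some $z\in\{0,1\}^N$ satisfies $w^Tz\ge w^T\bar x$ and $c^Tz<(1+\epsilon)c^T\bar x$.*

*Proof.* (a) Take $h$ from Lemma 2.1 and put $\sigma_k=z(S^{h,k})$. Then $\sum_kk\sigma_k\le c^Tz/\Delta_h\le m$, so $\sigma$ is a signature and $z\in B^{h,\sigma}$.

(b) Let $\bar x\in B^{h,\sigma}$. The polytope (2) with $S^k=S^{h,k}$ and $\beta=w^T\bar x$ contains $\bar x$, so it has an extreme point $x$ with $c^Tx\le c^T\bar x$. If $x$ is integral, then $z=x$ will do, since $c^T\bar x>0$.

Otherwise, by Lemma 1.4, the set $F$ of fractional coordinates lies in one class $S^{h,k}$, and $x(F)\le1$, with equality if $k\ge1$. Let $q\in F$ have the largest weight. Obtain $z$ from $x$ by rounding $x_q$ up and the other fractional coordinate, if there is one, down. We have

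$$w_q\ge\sum_{j\in F}w_jx_j \qquad\text{and}\qquad c_q<k\Delta_h+\Delta_h\le\sum_{j\in F}c_jx_j+\Delta_h,$$

where the last inequality is trivial for $k=0$ and follows from $x(F)=1$ for $k\ge1$. So the weight does not drop, and the cost rises by less than $\Delta_h\le\epsilon C_h/2\le\epsilon\,c^T\bar x$. ■

Our relaxation is (1) applied to the polytopes

$$P^{h,\sigma}=\{x\in B^{h,\sigma} \,:\, w^Tx\ge b\}.$$

Since $b>0$, every feasible solution of $\mathcal{KMIN}$ is nonzero, and by (a) it lies in one of these polytopes. The value $v(\epsilon)$ is attained at a point $\bar x$ of some $P^{h,\sigma}$, and (b) gives $v^Z<(1+\epsilon)v(\epsilon)$.

It remains to count. A signature vanishes beyond position $m$, and for each $h$ at most $N$ classes are nonempty. After deleting equations that read $0=0$, each $P^{h,\sigma}$ therefore has $O(N+m)$ constraints. If there are $s$ signatures, the relaxation has size $O(sN(N+m))$.

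The obvious estimate $s\le(m+1)^m$ already gives the theorem of [5]. For the sharper bound, note that a signature is a partition of an integer $t\le m$, with $\sigma_k$ parts equal to $k$. An integer $t\ge1$ has fewer than $e^{\pi\sqrt{2t/3}}$ partitions [1, Theorem 14.5]. Hence $s\le(m+1)e^{\pi\sqrt{2m/3}}=2^{O(1/\sqrt\epsilon)}$, which proves Theorem 1.1. ■

**Remark.** In [5] every class may contribute an error, so each error must be small relative to the cost of its own class. That proof uses geometric classes, a cap on the counts, and three rounding arguments: for exact counts, for capped counts, and for the cheap items. Here the error is paid once, so every class may have width of order $\epsilon$ times the cost of the whole solution. The counts are then bounded automatically, and one estimate covers all the classes.

## 3 Single-node, fixed-charge sets

We now prove Theorem 1.2. Let $\kappa_j=f_j+c_ju_j$ be the cost of using arc $j$ at full capacity. As in [5], the disjunction singles out an arc $i$ that may be partly used, with $i=0$ meaning that there is none.

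For $0\le i\le n$ put $I_i=\{j\ne i:\kappa_j>0\}$. Let $\mathcal B_i$ consist of the set $\{0\}$ and the cells of Definition 2.2 for the costs $(\kappa_j)_{j\in I_i}$. For $B\in\mathcal B_i$, let $D^{i,B}$ be the set of $(x,y,t)$ satisfying

$$\sum_j\rho_jy_j=b,\qquad y_j=u_jt_j\ \text{ and }\ 0\le t_j\le x_j\le1\quad\forall j,$$

$$(t_j)_{j\in I_i}\in B,\qquad x_i=1\ \text{ if } i\ge1.$$

Applying (1) to these polytopes gives a system of size $2^{O(1/\sqrt\epsilon)}n^3$. By Section 1.1, the following two lemmas complete the proof.

**Lemma 3.1** *Every feasible solution $(x,y)$ of $\mathcal{FXN}$ lies in the projection of $conv(\bigcup_{i,B}D^{i,B})$.*

*Proof.* We can write $y_j=u_jt_j$ with $t$ in the polytope $\{t:0\le t\le x,\ \sum_j\rho_ju_jt_j=b\}$. By convexity we may assume that $t$ is an extreme point. There is only one equation and the bounds are 0/1, so $t$ has at most one fractional coordinate. If there is one, call it $i$ and note that $x_i=1$; otherwise let $i=0$. By Lemma 2.3(a), the 0/1 vector $(t_j)_{j\in I_i}$ lies in some $B\in\mathcal B_i$. ■

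**Lemma 3.2** *From any $(x,y,t)\in D^{i,B}$ one obtains a solution $(\hat x,\hat y)$ of $\mathcal{FXN}$ of cost at most $(1+\epsilon)(f^Tx+c^Ty)$.*

*Proof.* Write $I=I_i$. For $j\notin I$ set $\hat x_j=1$ and $\hat y_j=y_j$. This leaves the cost unchanged, since $x_j=1$ or $f_j=0$.

The arcs of $I$ must carry the net flow $\beta=\sum_{j\in I}\rho_jy_j$. If $\beta=0$, set $\hat x_j=\hat y_j=0$ on $I$. Otherwise $B\neq\{0\}$, so $B$ is a cell. For $j\in I$ put $w_j=u_j$ if $\rho_j\beta>0$, and $w_j=0$ if not. Then $\sum_{j\in I}w_jt_j\ge|\beta|$, and Lemma 2.3(b) gives $z\in\{0,1\}^I$ with $w^Tz\ge|\beta|$ and

$$\sum_{j\in I}\kappa_jz_j<(1+\epsilon)\sum_{j\in I}\kappa_jt_j\le(1+\epsilon)\sum_{j\in I}(f_jx_j+c_jy_j).$$

For $j\in I$ set $\hat x_j=z_j$ and $\hat y_j=|\beta|\,w_jz_j/(w^Tz)$. These values satisfy $0\le\hat y_j\le u_j\hat x_j$, carry net flow $\beta$, and cost at most $\sum_{j\in I}\kappa_jz_j$. ■

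## 4 Maximum knapsack

Finally we prove Theorem 1.3. Scale the profits so that $v^Z=1$. Then $p_j\le1$ for all $j$, and $H=\{j:p_j>1/2\}$ is a clique. Let $x$ be an optimal extreme point of

$$\max\{p^Tx \,:\, w^Tx\le b,\ \ x(H)\le1,\ \ x\in[0,1]^N\}. \tag{3}$$

Since $v^\omega\le p^Tx$, it suffices to bound $p^Tx$.

Suppose first that $x(H)\in\{0,1\}$. Consider (2) with $S^1=H$, $S^0$ its complement, $\sigma_1=x(H)$ and $\beta=w^Tx$. This polytope contains $x$ and lies in the feasible set of (3), so $x$ is extreme in it and Lemma 1.4 applies. If there is one fractional coordinate, it lies outside $H$ and we round it down. If there are two, they lie in $H$ and we keep only the lighter item. We obtain a feasible 0/1 vector and lose profit at most $1/2$. Hence $p^Tx\le3/2$.

Suppose now that $0<x(H)<1$. The clique inequality is slack, so $x$ has exactly one fractional coordinate $k$, and $k\in H$. The set $A=\{j:x_j=1\}$ is disjoint from $H$ and has $p(A)\le1$. Since $p^Tx\le p(A)+x_k$, we are done if $x_k\le2-1/\psi$ or $p(A)\le2/3$. Assume that neither holds.

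Take items of $A$ in nonincreasing order of profit until their total is at least $1/3$. That total is at most $1/2$ if one item was taken, and less than $2/3$ otherwise. This splits $A$ into two parts, each of profit at most $2/3$. The lighter part $A'$ fits together with item $k$, because

$$w(A')+w_k\le\frac{b-x_kw_k}{2}+w_k=\frac b2+\frac{(2-x_k)w_k}{2}\le b,$$

using $2-x_k<1/\psi$ and $w_k\le\psi b$. Therefore

$$p^Tx\le\big(p(A')+p_k\big)+p(A\setminus A')\le1+\frac23.\qquad■$$
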